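\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{A short proof that symbolic and ordinary transfer entropy rates agree for bivariate finite-alphabet stationary ergodic Markov processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \textit{transfer entropy rate} measures how much the past of one process helps to predict another. The \textit{symbolic transfer entropy rate} is its analogue in which only the ranks of the values are observed. Haruna and Nakajima proved that the two rates agree for every bivariate finite-alphabet stationary ergodic Markov process. We give a short, self-contained proof of their theorem. Once the time of the first occurrence of each symbol is known, ranks and values determine each other. These times have finite entropy, so conditioning on them changes neither rate. The proof needs no duality between words and permutations, no enumeration and no Perron--Frobenius theory. By a separate and slightly longer argument, we show that the equality holds for every bivariate finite-alphabet stationary process.
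\end{abstract}

\section{\label{sec1}Introduction}
A basic task in the analysis of coupled systems is to measure how much information passes from one component to another. Schreiber's \textit{transfer entropy} \cite{Schreiber} does this by comparing two predictions of a signal, made with and without the past of a second signal.

Following Bandt and Pompe \cite{BP}, one often records only the order relations within a time series. For a finite-alphabet stationary process, this leaves the entropy rate unchanged \cite{AKK,HN2011}. Ordinal versions of the transfer entropy were proposed by Staniek and Lehnertz \cite{SL} and by Kugiumtzis \cite{Kugiumtzis}. Haruna and Nakajima \cite{HN} named the rate of the latter version the \textit{symbolic transfer entropy rate}. Their main theorem states that it equals the transfer entropy rate when the pair of signals is a finite-alphabet stationary ergodic Markov process.

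The simplest earlier proof that we know is in their subsequent paper \cite{HNhmm}, which also covers hidden Markov models with ergodic internal processes. Like the original proof, it rests on the duality between values and orderings of \cite{HN2011}. One counts the words of each permutation type, characterizes the words that are determined by their type, and shows by the Perron--Frobenius theorem that the remaining words of length $L$ have exponentially small total probability. This decay absorbs a factor of order $\log L$ in the entropy difference. For general ergodic processes, \cite{HNst} expresses the transfer entropy rate through other permutation quantities, using either hidden Markov approximations or permutations that also record ties.

Our proof does not ask which words are determined by their ranks. We reveal the time at which each symbol first occurs, and then \textit{every} word is determined by its ranks. The two conditional entropies to be compared become exactly equal at every length, so there is no exceptional set of words and no factor $\log L$. The revealed information is a single random variable of finite entropy, and the chain rule shows that it has no effect in the limit. The only fact about Markov chains that we need is that hitting times in a finite irreducible chain have finite mean.

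The ingredients have precedents. Gemelos and Weissman \cite[proof of Proposition 2 in the arXiv version]{GW} used first occurrence times as side information of finite entropy to compare block entropies of \textit{pattern processes}, in which symbols are relabeled in order of appearance. The observation that a repeated symbol can be read from its rank and the preceding values underlies Lemma 1 of Amig\'o, Kennel and Kocarev \cite{AKK}, and is also used in \cite{HN}. Our Lemma \ref{lem3} is a standard use of the chain rule. What we add is that these three facts together prove the theorem.

Section \ref{sec2} fixes the notation, and Section \ref{sec3} contains the whole proof. In Section \ref{sec4}, which is not needed for that proof, we remove the Markov and ergodicity assumptions. Section \ref{sec5} closes with some remarks.

\section{\label{sec2}Definitions and Preliminaries}
We follow the notation of \cite{HN}. Let $(\mathbf{X},\mathbf{Y})=\{(X_i,Y_i)\}_{i \geq 1}$ be a stationary process with values in $A_n \times A_m$, where $A_n=\{1,\dots,n\}$, and write $X_1^L=(X_1,\dots,X_L)$. Shannon entropy is denoted by $H$, and logarithms are to base $2$. We use the elementary properties of entropy \cite{CT} freely. The \textit{transfer entropy rate} from $\mathbf{Y}$ to $\mathbf{X}$ is
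\begin{equation*}
t(\mathbf{X}|\mathbf{Y}) \equiv h(\mathbf{X})-h(\mathbf{X}|\mathbf{Y}),
\end{equation*}
where
\begin{equation*}
h(\mathbf{X}) \equiv \lim_{L \to \infty} \frac{H(X_1^L)}{L}, \qquad
h(\mathbf{X}|\mathbf{Y}) \equiv \lim_{L \to \infty} H(X_{L+1}|X_1^L,Y_1^L).
\end{equation*}
Both limits exist by stationarity.

The \textit{permutation type} $\phi(x_1^L)$ of a word is the list $\pi(1) \cdots \pi(L)$ of its indices in increasing order of value, with ties listed in increasing order of index. For example, $\phi(232131)=461325$. The \textit{symbolic transfer entropy rate} is
\begin{equation*}
t^*(\mathbf{X}|\mathbf{Y}) \equiv h^*(\mathbf{X})-h^*(\mathbf{X}|\mathbf{Y}),
\end{equation*}
where
\begin{align*}
h^*(\mathbf{X}) &\equiv \lim_{L \to \infty} H(\phi(X_1^L))/L, \\
h^*(\mathbf{X}|\mathbf{Y}) &\equiv \lim_{L \to \infty} \Bigl( H(\phi(X_1^{L+1}),\phi(Y_1^L))-H(\phi(X_1^L),\phi(Y_1^L)) \Bigr).
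\end{align*}
The existence of these two limits is part of what we prove.

The \textit{rank variables} \cite{AKK} of $\mathbf{X}$ and $\mathbf{Y}$ are
\begin{equation*}
R_i \equiv |\{j \leq i : X_j \leq X_i\}|, \qquad S_i \equiv |\{j \leq i : Y_j \leq Y_i\}|.
\end{equation*}
The list $\phi(X_1^i)$ arises from $\phi(X_1^{i-1})$ by inserting $i$ at position $R_i$. Hence $\phi(X_1^L)$ and $R_1^L$ determine each other, as do $\phi(Y_1^L)$ and $S_1^L$, and the definitions become
\begin{equation}
h^*(\mathbf{X})=\lim_{L \to \infty} \frac{H(R_1^L)}{L}, \qquad
h^*(\mathbf{X}|\mathbf{Y})=\lim_{L \to \infty} H(R_{L+1}|R_1^L,S_1^L).
\label{eq1}
\end{equation}

Finally, recall that a positive integer-valued random variable $T$ with finite mean $\mu$ satisfies
\begin{equation}
H(T) \leq \log (e\mu).
\label{eq2}
\end{equation}
This is Gibbs' inequality $H(T) \leq -\mathrm{E}[\log q_T]$ for the weights $q_k=\mu^{-1}e^{-k/\mu}$, $k \geq 1$, whose sum is at most $1$.

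\section{\label{sec3}Main Result}
We prove the main theorem of \cite{HN}. A stationary Markov process is \textit{ergodic} if its transition matrix is irreducible on the states of positive probability. Periodic chains and states of probability zero are allowed.

\begin{theorem}
If $(\mathbf{X},\mathbf{Y})$ is a bivariate finite-alphabet stationary ergodic Markov process, then $t^*(\mathbf{X}|\mathbf{Y})$ exists and
\begin{equation*}
t^*(\mathbf{X}|\mathbf{Y})=t(\mathbf{X}|\mathbf{Y}).
\end{equation*}
\label{thm1}
\end{theorem}

Let $F$ be the finite list of \textit{first occurrence times}
\begin{equation*}
T_a \equiv \min\{i : X_i=a\}, \qquad T'_b \equiv \min\{i : Y_i=b\},
\end{equation*}
indexed by the symbols with $\Pr(X_1=a)>0$ and $\Pr(Y_1=b)>0$. Almost surely no other symbols occur. Note that $F$ does not depend on $L$.

\begin{lemma}
Given $F$, the words $X_1^L$ and $R_1^L$ determine each other for every $L$. So do $Y_1^L$ and $S_1^L$.
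\label{lem1}
\end{lemma}

\textit{Proof.}
Values determine ranks by definition. Conversely, we recover $X_1,X_2,\dots$ in turn. If $i=T_a$ for some $a$, then $X_i=a$. Otherwise $X_i$ already occurs in $X_1^{i-1}$, and exactly $R_i-1$ entries of that word are at most $X_i$. So $X_i$ is the $(R_i-1)$-th smallest entry of $X_1^{i-1}$, counted with multiplicity. The same rule works for $\mathbf{Y}$.
\hfill $\Box$

\begin{lemma}
Under the assumptions of Theorem \ref{thm1}, $H(F)<\infty$.
\label{lem2}
\end{lemma}

\textit{Proof.}
Fix $a$. Since the chain is finite and irreducible, there are $N$ and $\delta>0$ such that, from each state of positive probability, $\mathbf{X}$ takes the value $a$ within $N$ steps with probability at least $\delta$. Thus $\Pr(T_a>kN+1) \leq (1-\delta)^k$. So $T_a$ has finite mean, and finite entropy by (\ref{eq2}). The same holds for each $T'_b$, and $H(F)$ is at most the sum of these entropies.
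\hfill $\Box$

\begin{lemma}
Let $U_i,V_i$ $(i \geq 1)$ be any random variables, each taking finitely many values, and let $Q$ be a discrete random variable with $H(Q)<\infty$. Then, as $L \to \infty$,
\begin{equation*}
H(U_{L+1}|U_1^L,V_1^L)-H(U_{L+1}|U_1^L,V_1^L,Q) \to 0.
\end{equation*}
\label{lem3}
\end{lemma}

\textit{Proof.}
The sequence $c_L \equiv H(Q|U_1^L,V_1^L)$ is finite, non-negative and non-increasing, so it converges. By the symmetry of conditional mutual information, the difference in the statement equals $c_L-H(Q|U_1^{L+1},V_1^L)$. This lies between $0$ and $c_L-c_{L+1}$.
\hfill $\Box$\\

\textit{Proof of Theorem \ref{thm1}.}
Lemma \ref{lem1} gives, for every $L$,
\begin{gather}
H(R_1^L) \leq H(X_1^L) \leq H(R_1^L)+H(F), \label{eq3} \\
H(R_{L+1}|R_1^L,S_1^L,F)=H(X_{L+1}|X_1^L,Y_1^L,F). \label{eq4}
\end{gather}
By Lemma \ref{lem2}, $H(F)$ is finite. Dividing (\ref{eq3}) by $L$ therefore gives $h^*(\mathbf{X})=h(\mathbf{X})$. By Lemma \ref{lem3}, deleting $F$ changes each side of (\ref{eq4}) by an amount that tends to $0$. So the second limit in (\ref{eq1}) exists and $h^*(\mathbf{X}|\mathbf{Y})=h(\mathbf{X}|\mathbf{Y})$. Subtracting the two equalities proves the theorem.
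\hfill $\Box$\\

The Markov property was used only in Lemma \ref{lem2}. The proof of that lemma applies unchanged when $(X_i,Y_i)$ is a function of the $i$-th state of a finite stationary irreducible chain. Hence the same argument covers ergodic Markov processes of any finite order, and the hidden Markov models of \cite{HNhmm}.

\section{\label{sec4}On the Markov and ergodicity assumptions}
The concluding section of \cite{HN} asks how far the assumptions of Theorem \ref{thm1} can be weakened. For finite alphabets, stationarity alone suffices. We have not found this statement in the literature.

\begin{theorem}
If $(\mathbf{X},\mathbf{Y})$ is a bivariate finite-alphabet stationary process, then $t^*(\mathbf{X}|\mathbf{Y})$ exists and equals $t(\mathbf{X}|\mathbf{Y})$.
\label{thm2}
\end{theorem}

Lemma \ref{lem2} is no longer available, so here we do separate an exceptional event, as in \cite{HN}. To avoid the factor $\log L$, we encode $R_{L+1}$ by a variable of bounded mean. Let $\pi=\phi(X_1^L)$, put $\pi(0)=0$, and define
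\begin{equation*}
D_L \equiv L+1-\pi(R_{L+1}-1) \in \{1,\dots,L+1\}.
\end{equation*}
Given $R_1^L$, the variables $D_L$ and $R_{L+1}$ determine each other. The following bound is a finite form of Kac's estimate for return times \cite{Kac}.

\begin{lemma}
If $\mathbf{X}$ is stationary with values in $A_n$, then $\mathrm{E}[D_L] \leq n$ for every $L$.
\label{lem4}
\end{lemma}

\textit{Proof.}
Suppose that $X_{L+1}$ occurs in $X_1^L$, for the last time at index $j$. Then $j$ immediately precedes $L+1$ in the list $\phi(X_1^{L+1})$, so $D_L=L+1-j$. Thus, for $1 \leq k \leq L+1$, the inequality $D_L \geq k$ implies that $X_{L+1}$ differs from the $k-1$ symbols before it. By stationarity,
\begin{equation*}
\mathrm{E}[D_L]=\sum_{k=1}^{L+1} \Pr(D_L \geq k) \leq \sum_{k=1}^{L+1} \Pr(X_k \notin \{X_1,\dots,X_{k-1}\}).
\end{equation*}
The last sum is the expected number of distinct symbols in $X_1^{L+1}$, which is at most $n$.
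\hfill $\Box$\\

\textit{Proof of Theorem \ref{thm2}.}
A word is determined by its permutation type and the number of occurrences of each symbol. Hence $0 \leq H(X_1^L)-H(R_1^L) \leq n \log (L+1)$, which gives the known equality $h^*(\mathbf{X})=h(\mathbf{X})$ (compare \cite{HN2011}).

Let $K_X$ and $K_Y$ be the random sets of symbols that occur in the infinite sequences $\mathbf{X}$ and $\mathbf{Y}$. The pair $K=(K_X,K_Y)$ takes finitely many values. By Lemma \ref{lem3}, it suffices to show that
\begin{equation*}
\Delta_L \equiv H(R_{L+1}|R_1^L,S_1^L,K)-H(X_{L+1}|X_1^L,Y_1^L,K) \to 0.
\end{equation*}

We recover words from descents, as in \cite{HN2011,HNhmm}. A \textit{descent} of $\pi$ is a position $i$ with $\pi(i)>\pi(i+1)$. By the rule for ties, the sorted word $X_{\pi(1)} \cdots X_{\pi(L)}$ increases strictly at each descent, so there are at most $|K_X|-1$ descents. Let $G_L$ be the event that $\phi(X_1^L)$ has exactly $|K_X|-1$ descents and $\phi(Y_1^L)$ has exactly $|K_Y|-1$. This event is determined by $(R_1^L,S_1^L,K)$, and hence also by $(X_1^L,Y_1^L,K)$.

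First, $\epsilon_L \equiv 1-\Pr(G_L)$ tends to $0$. Indeed, the events that a given symbol occurs for the last time at time $i$, for $i=1,2,\dots$, are disjoint and equally probable, hence null. So almost surely every symbol of $K_X$ occurs infinitely often. Then, for all large $L$ and all consecutive elements $a<b$ of $K_X$, the last $a$ in $X_1^L$ comes after the first $b$. Their indices are adjacent in $\pi$ and form a descent. The same holds for $\mathbf{Y}$, so almost surely $G_L$ occurs for all large $L$.

Second, $G_L$ contributes nothing to $\Delta_L$. On this event, the sorted word runs through all of $K_X$ and changes value exactly at the descents, and likewise for $\mathbf{Y}$. So $(R_1^L,S_1^L,K)$ and $(X_1^L,Y_1^L,K)$ determine each other on $G_L$. Moreover, $X_{L+1} \in K_X$ then occurs in $X_1^L$. By the rule in the proof of Lemma \ref{lem1}, $X_{L+1}$ and $R_{L+1}$ determine each other given these data.

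Thus $\Delta_L=0$ if $\epsilon_L=0$. Otherwise, writing $\widetilde{H}$ for entropy under the law conditioned on the complement of $G_L$, we have
\begin{equation*}
\Delta_L=\epsilon_L \Bigl( \widetilde{H}(D_L|R_1^L,S_1^L,K)-\widetilde{H}(X_{L+1}|X_1^L,Y_1^L,K) \Bigr).
\end{equation*}
Under this law $D_L$ has mean at most $n/\epsilon_L$, by Lemma \ref{lem4}. So the first entropy is at most $\log(en/\epsilon_L)$ by (\ref{eq2}), while the second is at most $\log n$. Both are non-negative, and therefore
\begin{equation*}
|\Delta_L| \leq \epsilon_L \log (en/\epsilon_L) \to 0.
\end{equation*}
\hfill $\Box$

\section{\label{sec5}Concluding Remarks}
For a finite-alphabet stationary ergodic Markov process, passing from values to ranks loses only a finite amount of information over all time, and the first occurrence times restore it. This is all that Theorem \ref{thm1} requires. For a general finite-alphabet stationary process, the bound on return times in Lemma \ref{lem4} removes the logarithmic factor that \cite{HN} identified as the obstacle to weaker assumptions.

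Both arguments concern rates. They do not show that $H(X_1^L)-H(R_1^L)$ tends to $0$. That finer statement, which the duality method gives for ergodic Markov and hidden Markov models \cite{HN2011,HNhmm}, is needed for the excess entropy but not for the transfer entropy rate.

\end{document}
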